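\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\Eff{\mathcal{E}}
\def\const{\mathrm{const}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Efficiency of Diagonally Weighted ECF Identification\\ of CGMY Driven L\'evy Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system driven by a L\'evy process can be identified by fitting the characteristic function of the noise to the residuals at finitely many frequencies. We ask whether this single term empirical characteristic function (ECF) method can approach the accuracy of maximum likelihood with a diagonal weighting matrix. For CGMY noise the answer depends on the fine structure of the jumps. The method is efficient for all sufficiently short sampling intervals if and only if the noise is symmetric and its index satisfies $Y\le1$. For symmetric noise with $Y\le 1/2$ or $Y=1$ it is efficient for every sampling interval, while for skewed noise or $Y>1$ it never is. The main step is to decide when the CGMY characteristic function, normalized to a probability density, is itself infinitely divisible. Along the way we prove a closure theorem for hyperbolically completely monotone functions.
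\end{abstract}

\section{Introduction}

Geometric L\'evy processes are a standard model of asset prices, and the CGMY family \cite{CGMY} is among the most popular choices. Such models force the returns to be independent. Gerencs\'er and M\'anfay \cite{GM} introduced memory by passing the increments of a L\'evy process through a stable linear filter. Since the characteristic function (c.f.) of the noise is explicit and its density is not, they estimate the filter by what they call the single term ECF method. Its user selects frequencies $u_1,\dots,u_k$ and a weighting matrix $K$.

They show that for CGMY noise one small frequency already improves on the prediction error method. In their example, with $G=M=1$ and $Y=1/2$, the ratio of the two variances is about $0.73$ for the best single frequency, and $0.688$ for a grid with equal weights. One may wonder whether better weights would reach the maximum likelihood (ML) bound.

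The two extremes are understood. For a location parameter, a single frequency approaches the Cram\'er--Rao bound only for Gaussian noise \cite{TBS}. A fine grid with a full, optimally chosen weighting matrix approaches it in general, as shown by Feuerverger and McDunnough \cite{FM}. For L\'evy systems this second route was taken in \cite{GM2}, with a different cost function.

In this paper we study \emph{diagonal} weighting matrices. They correspond to Heathcote's integrated squared error method for i.i.d.\ data \cite{H}, and they require no matrix inversion. They also have a special role for L\'evy systems: they are the only matrices for which the gradient of the cost in \cite{GM} is a martingale for every noise (Lemma \ref{lem:diag}). Our question is: \emph{for which CGMY processes can diagonal weights approach the ML bound?}

Theorem \ref{th:main} gives a complete answer for short sampling intervals: exactly when $G=M$ and $Y\le1$. It also settles all other sampling intervals, except when $G=M$ and $1/2<Y<1$. That case remains open for long intervals.

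A short argument reduces the question to whether the noise belongs to the class $\mathsf N$ of Jacob, Knopova, Landwehr and Schilling \cite{JKLS}. This class consists of the infinitely divisible densities $f$ for which $f/f(0)$ is an infinitely divisible c.f. Their examples include generalized hyperbolic laws, and laws with c.f.\ $e^{-B(|u|)}$ for a Bernstein function $B$. The latter cover the symmetric stable laws of index at most $1$, but they all have infinite variance and so exclude CGMY noise. The same authors rule out stable laws of index between $1$ and $2$ by a tail argument, which we borrow. To our knowledge the positive results for CGMY laws are new, and they take up most of the paper.

\section{CGMY processes and their dual laws}

The CGMY process $Z$ is the pure jump L\'evy process with L\'evy measure
$$
\nu(dx)=\frac{C}{|x|^{1+Y}}\left(e^{-G|x|}\mathbf 1_{x<0}+e^{-Mx}\mathbf 1_{x>0}\right)dx,
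\qquad C,G,M>0,\quad 0<Y<2 .
$$
We take it to have zero mean. Let $X$ be its increment over an interval of length $h$, with c.f.\ $\varphi$. Since $-\log|\varphi(u)|$ is of exact order $|u|^Y$ at infinity, $X$ has a smooth density $f$. Write
$$
\sigma=-f'/f,\qquad I=\E\,\sigma(X)^2
$$
for the location score and the Fisher information.

\begin{lemma}\label{lem:score}
The density $f$ is positive, $\sigma(x)\to M$ as $x\to+\infty$, and $\sigma(x)\to-G$ as $x\to-\infty$. In particular $\sigma$ is bounded and $I<\infty$.
\end{lemma}

\begin{proof}
Write $X=X_+-X_-$, where the two independent terms collect the positive and the negative jumps. The density of $X_+$ is proportional to $e^{-Mx}g(x)$, where $g$ is a spectrally positive $Y$-stable density. Hence
$$
f(x)=\const\cdot e^{-Mx}\,\E\, g(x+V),
$$
where $V$ has the law of $X_-$ tilted by $e^{-Mv}$, and so has exponentially decaying tails. The derivative $g'$ is bounded, and $g(x)\sim\const\cdot x^{-1-Y}$, $g'(x)=O(x^{-2-Y})$ as $x\to\infty$, see \cite[Section 2.5]{Z}. Thus for large $x$
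$$
\E\, g(x+V)\ge\const\cdot x^{-1-Y},\qquad
\E\, g'(x+V)=O\big(x^{-2-Y}+P(V<-x/2)\big).
$$
So $f(x)>0$ for large $x$, and $\sigma(x)\to M$. The left tail is treated in the same way. Finally, $f$ is the convolution square of the density belonging to $h/2$, which is positive for large $|x|$. Therefore $f>0$ everywhere.
\end{proof}

If $G=M$, then $\varphi$ is positive and integrable.

\begin{definition}
For $G=M$ the \emph{dual law} of $X$ is the law with density $\varphi(u)/(2\pi f(0))$. Its c.f.\ is $f(x)/f(0)$.
\end{definition}

\section{L\'evy systems and diagonal weighting}

Following \cite{GM}, consider the discrete time system $\Delta y_n=A(\theta^*)\Delta Z_n$, where the $\Delta Z_n$ are independent copies of $X$. We regard the law of the noise as known.

\medskip\noindent\textbf{Condition 1} The rational filters $A(\theta)$ and $A^{-1}(\theta)$ are causal, exponentially stable and smooth in $\theta$, and their leading coefficient is $1$.

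\medskip
Put $\varepsilon_n(\theta)=A^{-1}(\theta)\Delta y_n$, using the stationary solution. Fix distinct positive frequencies $u_1,\dots,u_k$ and a symmetric positive definite matrix $K$. The single term ECF estimator minimizes $\sum_{n\le N}\rho(\varepsilon_n(\theta))$, where
$$
\rho(x)=\sum_{l,m=1}^k K^{-1}_{l,m}\big(e^{iu_lx}-\varphi(u_l)\big)\big(e^{-iu_mx}-\varphi(-u_m)\big).
$$

\noindent\textbf{Condition 2} The matrix $R=\E\big[\varepsilon_{n\theta}(\theta^*)\varepsilon^T_{n\theta}(\theta^*)\big]$ is nonsingular, where the subscript $\theta$ denotes the gradient.

\medskip
The gradient of the cost at $\theta^*$ is $\sum_n\rho'(\Delta Z_n)\varepsilon_{n\theta}(\theta^*)$, and $\varepsilon_{n\theta}$ depends only on the past. So the gradient is a martingale exactly when $\E\rho'(X)=0$.

\begin{lemma}\label{lem:diag}
The identity $\E\rho'(X)=0$ holds for every zero mean infinitely divisible $X$, with $\rho$ built from the c.f.\ of $X$, if and only if $K$ is diagonal.
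\end{lemma}

\begin{proof}
Differentiation gives
$$
\E\rho'(X)=\sum_{l\ne m}i(u_l-u_m)K^{-1}_{l,m}\big(\varphi(u_l-u_m)-\varphi(u_l)\varphi(-u_m)\big),
$$
which vanishes for diagonal $K$. Conversely, take the centered Poisson laws $\varphi(u)=e^{\tau e_x(u)}$, where $e_x(u)=e^{iux}-1-iux$. The analytic functions $x\mapsto e_x(u_l)+e_x(-u_m)$, $l\neq m$, differ from each other and from all the functions $x\mapsto e_x(u_i-u_j)$. Choose $x$ at which their values differ as well. Distinct exponentials in $\tau$ are linearly independent, so $K^{-1}_{l,m}=0$ for $l\ne m$.
\end{proof}

From now on $K^{-1}=\mathrm{diag}(\kappa_1,\dots,\kappa_k)$ with $\kappa_l>0$. Then
\begin{equation}\label{eq:shift}
\E\rho(X+t)-\E\rho(X)=2\sum_{l}\kappa_l|\varphi(u_l)|^2(1-\cos u_lt).
\end{equation}
Under the identifiability assumption of \cite{GM}, the asymptotic covariance matrix of the estimator is $(s/w^2)R^{-1}$, where
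$$
s=\E\rho'(X)^2,\qquad w=\E\rho''(X).
$$
The ML bound is $I^{-1}R^{-1}$. The ratio of the two does not involve the system.

\begin{definition}
The \emph{efficiency of diagonal weighting} is $\Eff=\sup w^2/(sI)$, the supremum being taken over all finite sets of frequencies and all diagonal $K$.
\end{definition}

\section{Efficiency of diagonal weighting}

The main result of the paper is the following.

\begin{theorem}\label{th:main}
Let the noise be a CGMY process sampled at intervals of length $h$.
\begin{itemize}
\item[(i)] If $G\ne M$ or $Y>1$, then $\Eff<1$ for every $h>0$.
\item[(ii)] If $G=M$, and either $Y\le1/2$ or $Y=1$, then $\Eff=1$ for every $h>0$.
\item[(iii)] If $G=M$ and $1/2<Y<1$, then there is $c_0(Y)>0$ such that $\Eff=1$ whenever $hCM^Y\le c_0(Y)$.
\end{itemize}
In particular, $\Eff=1$ for all sufficiently small $h$ if and only if $G=M$ and $Y\le1$.
\end{theorem}

We begin by translating the problem into one about the dual law. The proof of the theorem is completed at the end of Section \ref{sec:analysis}.

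\begin{lemma}\label{lem:reduction}
We have $\Eff\le1$, with equality if and only if $G=M$ and the dual law is infinitely divisible.
\end{lemma}

\begin{proof}
Integration by parts gives $w=\E[\rho'(X)\sigma(X)]$, and $w>0$ by (\ref{eq:shift}). So $w^2/(sI)$ is the squared cosine of the acute angle between $\rho'$ and $\sigma$ in $L^2(f)$. The functions $\rho'$ form a cone. Hence $\Eff\le 1$, with equality if and only if $\rho_n'\to\sigma$ in $L^2(f)$ for some sequence of diagonally weighted costs $\rho_n$.

Suppose that such a sequence exists. Since $\sigma$ is bounded, $f(x-t)/f(x)$ is bounded in $x$ for each $t$. Therefore $\E\rho_n'(X+t)\to\E\,\sigma(X+t)$. By (\ref{eq:shift}) the limit is odd in $t$. Letting $t\to\pm\infty$ and using Lemma \ref{lem:score}, we get $G=M$. Thus $\varphi>0$. Convergence in $L^2(f)$ implies convergence in $L^1$ on compact sets, so
$$
\rho_n(x)-\rho_n(0)=2\sum_l\kappa_{n,l}\,\varphi(u_{n,l})(1-\cos u_{n,l}x)\ \longrightarrow\ \ell(x):=\log\frac{f(0)}{f(x)} .
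$$
Hence $f/f(0)$ is a limit of compound Poisson c.f.-s, and the dual law is infinitely divisible.

Conversely, let $G=M$ and let the dual law be infinitely divisible. It has no Gaussian part because $\ell$ is Lipschitz, so
\begin{equation}\label{eq:LK}
\ell(x)=\int_0^\infty(1-\cos ux)\,\Pi(du)
\end{equation}
for a L\'evy measure $\Pi$. Convolve with the centered normal density of variance $2\epsilon$ and differentiate. This gives the smoothed score
$$
\sigma_\epsilon(x)=\int_0^\infty\frac{\sin ux}{u}\,\mu_\epsilon(du),\qquad \mu_\epsilon(du)=u^2e^{-\epsilon u^2}\Pi(du).
$$
The measure $\mu_\epsilon$ is finite. Approximate it weakly by finitely supported measures on $(0,\infty)$ of the same mass. The resulting sine sums are of the form $\rho'$, because $\varphi>0$. They converge pointwise to $\sigma_\epsilon$ and are bounded by $\const\cdot|x|$, so they converge in $L^2(f)$. Finally $\sigma_\epsilon\to\sigma$ pointwise and boundedly as $\epsilon\to0$.
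\end{proof}

\section{Analysis of the dual law}\label{sec:analysis}

Throughout this section the noise is symmetric. Replacing $X$ by $MX$, we may assume that its L\'evy density is
$$
c\,e^{-|x|}|x|^{-1-Y},\qquad c=hCM^Y .
$$
The known results that we use are collected in the Appendix.

\subsection{Index at most one half}

For $Y<1$ the density $f$ is the autocorrelation of a one-sided tempered stable density. We prove a general theorem on autocorrelations of hyperbolically completely monotone (HCM) functions. The hyperbolic substitution in the proof is the one used by Bondesson for products of HCM variables \cite[Chapter 5]{B}.

\begin{theorem}\label{th:HCM}
Let $g>0$ be HCM and square integrable on $(0,\infty)$, and let
$$
f(x)=\int_0^\infty g(y)\,g(y+|x|)\,dy .
$$
Then $\xi\mapsto f(\sqrt\xi)$ is HCM. Consequently $f/f(0)$ is an infinitely divisible c.f.
\end{theorem}

We write $[v]=v+1/v$. The proof rests on the following lemma.

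\begin{lemma}\label{lem:J}
For $\alpha,\gamma\ge0$ and $\beta>0$ the integral
$$
J(v)=\int_0^\infty\exp\big(-\alpha[z]-\beta[z/v]-\gamma[z^2/v]\big)\,\frac{dz}{z}
$$
is a completely monotone function of $W=[v]$.
\end{lemma}

\begin{proof}
After the substitution $z=y\sqrt v$ the exponent becomes $-(Py+Q/y)-\gamma[y^2]$, where
$$
P=\alpha\sqrt v+\beta/\sqrt v,\qquad Q=\alpha/\sqrt v+\beta\sqrt v .
$$
We have $PQ=\alpha^2+\beta^2+\alpha\beta W$ and $P^2+Q^2=(\alpha^2+\beta^2)W+4\alpha\beta$.

For $x\ge0$ we can write $e^{-x}=\int e^{-\tau x^2}\lambda(d\tau)$, where $\lambda$ is a positive $1/2$-stable law. Apply this to $x=Py+Q/y$ and rescale $y$. We obtain
\begin{equation}\label{eq:J}
J=\int\!\!\int_0^\infty\exp\Big(-2\tau PQ-\sqrt{T(W)}\,[y^2]\Big)\frac{dy}{y}\,\lambda(d\tau),
\end{equation}
where
$$
T(W)=(\tau P^2+\gamma)(\tau Q^2+\gamma)=(\tau PQ+\gamma)^2+\tau\gamma(\alpha-\beta)^2(W-2).
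$$
The first expression shows that $T$ is a polynomial in $W$ of degree at most two with non-negative coefficients. If the degree is two, then $\tau PQ+\gamma$ vanishes at a negative $W$, and there $T\le0$ by the second expression. So the roots of $T$ are real. In every case $T$ is a product of two affine functions with non-negative coefficients.

By Theorem \ref{th:pick}, $\sqrt T$ is a Bernstein function. Hence the integrand of (\ref{eq:J}) is completely monotone in $W$, and so is $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:HCM}]
By Theorem \ref{th:bond}(a), $g$ is a pointwise limit of functions $g_n$ of the form
\begin{equation}\label{eq:prod}
\const\cdot y^{d}\prod_j(1+a_jy)^{-d_j},\qquad a_j,d_j>0,\quad d\in\mathbb R .
\end{equation}
The functions $t\mapsto e^tg_n(e^t)^2$ are log-concave and converge to a positive integrable limit. For large $n$ they therefore have a common exponentially decaying majorant. Thus $g_n\to g$ in $L^2$, and the autocorrelations converge pointwise. So we may assume that $g$ has the form (\ref{eq:prod}).

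For $x>0$ put $p=y(y+x)$ and $r=2y+x=\sqrt{x^2+4p}$. Then
$$
f(x)=\const\int_0^\infty p^{d}\prod_j(1+a_jr+a_j^2p)^{-d_j}\,\frac{dp}{r}.
$$
Write $f(\sqrt{\xi v})f(\sqrt{\xi/v})$ as a double integral over $(p_1,p_2)$, and substitute $p_1=pz$, $p_2=p/z$. The result is
\begin{equation}\label{eq:double}
\const\int_0^\infty p^{2d+1}\int_0^\infty\frac1{D}\prod_jB_{a_j}^{-d_j}\,\frac{dz}{z}\,dp .
\end{equation}
Here $r_1^2=\xi v+4pz$, $r_2^2=\xi/v+4p/z$, $D=r_1r_2$, and
$$
B_a=1+a(r_1+r_2)+a^2(p[z]+D)+a^3(r_1p_2+r_2p_1)+a^4p^2 .
$$
By squaring one checks that
\begin{align*}
D&=\big(\xi^2+16p^2+4p\xi[z/v]\big)^{1/2},\\
r_1+r_2&=\big(\xi[v]+4p[z]+2D\big)^{1/2},\\
r_1p_2+r_2p_1&=p\big(\xi[z^2/v]+4p[z]+2D\big)^{1/2}.
\end{align*}

Fix $\xi$ and $p$, and regard $[v],[z],[z/v],[z^2/v]$ as four independent positive variables. Consider the positive functions $B$ of these variables for which $e^{-\tau B}$ is the Laplace transform of a measure on $[0,\infty)^4$ for every $\tau>0$. This class contains the positive affine functions with non-negative coefficients, and it is closed under positive linear combinations. It is also closed under square roots, by the $1/2$-stable mixture used in Lemma \ref{lem:J}. So it contains $D$ and all the $B_a$.

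A negative power of such a $B$ is a mixture of the functions $e^{-\tau B}$. Therefore
$$
\frac1D\prod_jB_{a_j}^{-d_j}=\int e^{-\alpha_0[v]-\alpha[z]-\beta[z/v]-\gamma[z^2/v]}\,\mu(d\alpha_0,d\alpha,d\beta,d\gamma)
$$
with a positive measure $\mu$ that does not depend on $v$ or $z$. The left side tends to zero as the third variable tends to infinity, so $\beta>0$ holds $\mu$-almost everywhere.

By Lemma \ref{lem:J} the inner integral in (\ref{eq:double}) is completely monotone in $[v]$. This property survives the integration over $p$, which proves the first claim. By Theorem \ref{th:bond}(b), $f(x)/f(0)=\E e^{-x^2S}$ with an infinitely divisible $S\ge0$. This is an infinitely divisible c.f.
\end{proof}

\subsection{Continuation of the density}

For $Y>1/2$ the positive stable density is not HCM, and we work with $f$ in the complex plane instead. Let $\Omega=\{\Re z>0,\ \Im z>0\}$.

\begin{lemma}\label{lem:arg}
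Let $\phi$ be analytic and zero-free in $\Re z>0$ and positive on $(0,\infty)$, with $0<\phi(0+)<\infty$. Suppose that the branch of $\arg\phi$ vanishing on $(0,\infty)$ satisfies $\arg\phi\le0$ in $\Omega$. Then $\phi(|x|)/\phi(0+)$ is an infinitely divisible c.f.
\end{lemma}

\begin{proof}
By Theorem \ref{th:pick}, $B(\xi)=\log\big(\phi(0+)/\phi(\sqrt\xi)\big)$ is a Bernstein function. Hence $e^{-B(x^2)}$ is the c.f.\ of a subordinated Brownian motion at time one.
\end{proof}

The cumulant function $\Lambda(\zeta)=\log\E e^{\zeta X}$ is
$$
\Lambda(\zeta)=
\begin{cases}
b\big(2-(1-\zeta)^Y-(1+\zeta)^Y\big),& Y<1,\\
c\big((1-\zeta)\log(1-\zeta)+(1+\zeta)\log(1+\zeta)\big),& Y=1,
\end{cases}
$$
where $b=-c\,\Gamma(-Y)>0$. It extends analytically to the right half-plane cut along $[1,\infty)$. There $|e^{\Lambda(\zeta)}|$ is bounded by a constant multiple of
$$
\exp\big(-2b\cos^2(\pi Y/2)|\zeta|^Y\big)\quad(Y<1),\qquad
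(1+|\zeta|)^{2c}e^{-\pi c|\Im\zeta|}\quad(Y=1).
$$
For $x>0$ we may therefore fold the inversion integral $\frac1{2\pi i}\int_{i\mathbb R}e^{\Lambda(\zeta)-\zeta x}d\zeta$ around the cut:
\begin{equation}\label{eq:fold}
f(x)=\frac{e^{-x}}{\pi}\int_0^\infty e^{-tx}\,\Im e^{\Lambda(1+t+i0)}\,dt .
\end{equation}
This formula continues $f$ analytically from $(0,\infty)$ to $\Re z>0$.

\subsection{Short sampling intervals}

\begin{theorem}\label{th:small}
For every $Y\in(0,1)$ there is $c_0(Y)>0$ such that the dual law is infinitely divisible for $c\le c_0(Y)$.
\end{theorem}

Formula (\ref{eq:fold}) now reads
\begin{equation}\label{eq:fY}
f(z)=\frac{e^{2b-z}}{\pi}\int_0^\infty e^{-tz}m(t)\,dt,
\end{equation}
where
$$
m(t)=e^{-b(2+t)^Y-bt^Y\cos\pi Y}\sin\big(bt^Y\sin\pi Y\big).
$$
As $m$ is integrable, $f$ is continuous on $\Re z\ge0$. Put $\delta=\pi(1-Y)/4$. Away from the origin we shall use an expansion in $b$. Near the origin we need an exact sign, which holds for every $c$.

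\begin{lemma}\label{lem:sign}
We have $\Im f(iy)\le0$ for $0\le y<2\delta$.
\end{lemma}

\begin{proof}
Let $q(y)=-2\Im f(iy)$, a bounded continuous function. For $a,u>0$ both $\int_0^\infty e^{-uy}\sin ay\,dy$ and $\int_0^\infty e^{-ax}\cos ux\,dx$ equal $a/(a^2+u^2)$. So (\ref{eq:fY}) gives
$$
\int_0^\infty e^{-uy}q(y)\,dy=2\int_0^\infty f(x)\cos ux\,dx=\varphi(u),\qquad u>0 .
$$
On the other hand
$$
-\frac{\varphi'(u)}{\varphi(u)}=2bY\Re\big[e^{i\pi Y/2}(u-i)^{Y-1}\big]
=2c\int_0^\infty e^{-uy}\,\frac{\cos(y+\pi Y/2)}{y^{Y}}\,dy,
$$
and hence
$$
\varphi(u)=\exp\Big(-2c\int_0^\infty(1-e^{-uy})\,\frac{\cos(y+\pi Y/2)}{y^{1+Y}}\,dy\Big).
$$
Split the integral at $2\delta$. The cosine is non-negative on $(0,2\delta)$, so the first part gives the Laplace transform of a probability measure $\mu_1$ on $[0,\infty)$. Expanding the exponential shows that the second part gives the transform of a finite signed measure $\mu_2$ on $[0,\infty)$. The restriction of $\mu_2$ to $[0,2\delta)$ is a positive atom at $0$. By uniqueness of Laplace transforms $q(y)\,dy=\mu_1*\mu_2$, which is non-negative on $[0,2\delta)$.
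\end{proof}

\begin{proof}[Proof of Theorem \ref{th:small}]
The function $m$ is analytic in $|\arg t|<\pi$. For $b\le1$ it satisfies there
$$
\left|\frac{m(t)}{b\,t^Y\sin\pi Y}-1\right|\le\const\cdot b\,e^{4|t|^Y}.
$$
The integral in (\ref{eq:fY}) equals $z^{-1}\int_0^\infty e^{-r}m(r/z)\,dr$, which is analytic in $|\arg z|<\pi$. Since $Y<1$, it follows that
$$
f(z)=a_0\,e^{-z}z^{-1-Y}\big(1+\eta(z)\big),\qquad |\eta(z)|\le C_Yb,
$$
for $|z|\ge\delta/2$ and $|\arg z|<\pi$. Here $a_0>0$, the constant $C_Y$ depends only on $Y$, and $\eta$ is analytic and real on the positive axis.

Take $c$ so small that $b\le 1$ and $C_Yb\le(1-Y)/8$. Let $|z|\ge\delta$ and $\vartheta=\arg z\in[0,\pi/2]$. Cauchy's estimate on the disc of radius $|z|/2$ about $z$ gives $|z\eta'(z)|\le2C_Yb$. Integrating along a circular arc from the real axis, we get $|\arg(1+\eta(z))|\le(1-Y)\vartheta/2$. Thus $f(z)\ne0$ and
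\begin{equation}\label{eq:argf}
\big|\arg f(z)+\Im z+(1+Y)\vartheta\big|\le\tfrac12(1-Y)\vartheta .
\end{equation}
In particular $\arg f\le0$ in $\Omega\cap\{|z|\ge\delta\}$.

On the arc $|z|=\delta$, inequality (\ref{eq:argf}) also gives
$$
\arg f\ge-\delta-(1+Y)\frac\pi2-(1-Y)\frac\pi4=-\pi .
$$
Together with Lemma \ref{lem:sign}, this shows that $\Im f\le0$ on the whole boundary of the quarter disc $\Omega\cap\{|z|<\delta\}$. By the maximum principle $\Im f<0$ inside. So there too $f\ne0$ and $\arg f\le0$, and Lemma \ref{lem:arg} applies.
\end{proof}

\subsection{The critical index}

\begin{theorem}\label{th:one}
For $Y=1$ and every $c>0$ the dual law, whose density is proportional to
$$
\varphi(u)=(1+u^2)^c\,e^{-2cu\arctan u},
$$
is infinitely divisible.
\end{theorem}

Here we allow $f$ to have complex zeros. We show that they all lie higher than the singularity of $f$ on the imaginary axis, and that this singularity is strong enough to absorb them.

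Put $y_0=\pi c$. By (\ref{eq:fold}) we have $f(z)=e^{-z}F(z)$, where
\begin{equation}\label{eq:F}
F(z)=\frac1\pi\int_0^\infty e^{-tz}m(t)\sin(y_0t)\,dt,\qquad
m(t)=\exp\Big(c\int_0^2\big(1+\log(t+v)\big)dv\Big).
\end{equation}
This $m$ is analytic in $|\arg t|<\pi$. It satisfies $|m(t)|\le e^{2c}(2+|t|)^{2c}$, and $m(t)\sim(et)^{2c}$ at infinity. Its Laplace transform
$$
L(z)=z^{-1}\int_0^\infty e^{-r}m(r/z)\,dr
$$
is analytic in $|\arg z|<\pi$, and $2\pi iF(z)=L(z-iy_0)-L(z+iy_0)$. So $F$ is analytic at every point of $\overline\Omega$ other than $iy_0$. For $z\in\overline\Omega$ with $|z|>y_0$, continuation from the real axis also gives
\begin{equation}\label{eq:rot}
F(z)=\frac1{\pi z}\int_0^\infty e^{-r}m(r/z)\sin(y_0r/z)\,dr .
\end{equation}
By dominated convergence, within $\overline\Omega$,
\begin{equation}\label{eq:asym}
F(z)\sim\frac{e^{2c}\,\Gamma(2c+1)}{2\pi i\,(z-iy_0)^{2c+1}}\quad(z\to iy_0),
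\qquad F(z)\sim\frac{c\,m(0)}{z^{2}}\quad(z\to\infty).
\end{equation}
Hence $f$ has only finitely many zeros in $\overline\Omega$. The Fourier integral of $f$ converges for $|\Im z|<y_0$, and it gives
\begin{equation}\label{eq:pos}
f(iy)=\frac1{2\pi}\int e^{uy}\varphi(u)\,du>0,\qquad 0\le y<y_0 .
\end{equation}

\begin{lemma}\label{lem:strip}
The function $f$ has no zeros with $\Re z>0$ and $0\le\Im z\le y_0$.
\end{lemma}

\begin{proof}
Consider $H(z)=f(z)\cosh^{2c}(z/2c)$ on this half-strip. It is real on the bottom side, and by (\ref{eq:pos}) on the left side. On the top side $\cosh^{2c}(z/2c)=e^{iy_0}\sinh^{2c}(x/2c)$, so by (\ref{eq:F})
$$
\Im H(x+iy_0)=-\frac{e^{-x}}{\pi}\sinh^{2c}(x/2c)\int_0^\infty e^{-tx}m(t)\sin^2(y_0t)\,dt<0 .
$$
By (\ref{eq:asym}), $H\to0$ at infinity, and $H=O(|z-iy_0|^{-1})$ at the corner $iy_0$.

On the half-strip the harmonic function $\Re\big(e^{i\pi/4}(z-iy_0)\big)^{-3/2}$ is at least $\cos(3\pi/8)\,|z-iy_0|^{-3/2}$. Subtract $\epsilon$ times this function from $\Im H$, apply the maximum principle, and let $\epsilon\to0$. We get $\Im H\le0$, and therefore $\Im H<0$ in the interior.
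\end{proof}

\begin{lemma}\label{lem:count}
The function $y\mapsto\Im F(iy)$ has at most $\lceil c\rceil-1$ zeros in $(y_0,\infty)$.
\end{lemma}

\begin{proof}
By (\ref{eq:rot}),
$$
F(iy)=-\frac1\pi\int_0^\infty e^{-ry}\sinh(y_0r)\,m(-ir)\,dr,\qquad y>y_0 .
$$
The argument of $m(-ir)$ is $-c\int_0^2\arctan(r/v)\,dv$, which decreases strictly from $0$ to $-\pi c$. So $\Im m(-ir)$ changes sign exactly $\lceil c\rceil-1$ times. Now apply Theorem \ref{th:descartes}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
Let $z_j=\alpha_j+i\beta_j$ be the zeros of $f$ in $\Omega$, repeated according to multiplicity. Define
$$
P_j(z)=\frac{(z^2-z_j^2)(z^2-\bar z_j^2)}{(z^2+y_0^2)^2},\qquad \phi=\frac{f}{\prod_jP_j}.
$$
For $\Re\zeta>0$ we have $\log(1+x^2/\zeta^2)=2\int_0^\infty(1-\cos ux)e^{-\zeta u}\,du/u$. Hence
$$
-\log\frac{P_j(x)}{P_j(0)}=4\int_0^\infty(1-\cos ux)\,\frac{e^{-y_0u}-e^{-\beta_ju}\cos\alpha_ju}{u}\,du .
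$$
By Lemma \ref{lem:strip}, $\beta_j>y_0$, so the integrand is non-negative. Thus each $P_j/P_j(0)$ is an infinitely divisible c.f. It remains to check the hypothesis of Lemma \ref{lem:arg} for $\phi$.

The function $\phi$ is zero-free in $\Re z>0$. By (\ref{eq:asym}),
\begin{equation}\label{eq:arginf}
\arg\phi(z)=-\Im z-2\arg z+o(1),\qquad z\to\infty,\ z\in\overline\Omega .
\end{equation}
The harmonic function $\arg\phi$ extends continuously to $\partial\Omega$, except at $iy_0$ and at the finitely many zeros of $f$ on the imaginary axis. Near these points it is bounded. So it is bounded above in $\Omega$, and it suffices to show that $\arg\phi\le0$ at the other boundary points.

The $P_j$ are positive on both axes, apart from their poles. Hence $\arg\phi=0$ on $[0,\infty)$, and by (\ref{eq:pos}) also on $[0,iy_0)$.

For $y>y_0$ the number $\omega(y)=\arg\phi(iy)+y$ is an argument of $F(iy)$. By (\ref{eq:arginf}), $\omega(y)\to-\pi$ as $y\to\infty$. As $y$ decreases, $\omega$ varies continuously, except that it jumps \emph{downward} at each zero of $F(iy)$, by $\pi$ times the multiplicity.

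Let $n=\lceil c\rceil$. If $\omega$ ever exceeded $(n-1)\pi$, it would pass continuously through each of the $n$ levels $0,\pi,\dots,(n-1)\pi$. This would give $n$ distinct zeros of $\Im F(iy)$, contrary to Lemma \ref{lem:count}. Therefore
$$
\arg\phi(iy)\le(n-1)\pi-y<\pi c-y<0,\qquad y>y_0,
$$
as required.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem \ref{th:main}]
We use Lemma \ref{lem:reduction}, which already covers the case $G\ne M$. Let $G=M$.

If $Y>1$, the dual density is $O(\exp(-\const\cdot|u|^Y))$. It is not normal, since $Y<2$. By Theorem \ref{th:tail} it is not infinitely divisible. This proves (i).

If $Y\le1/2$, then $X$ is the difference of two independent variables with common density $g(y)=\const\cdot e^{-y}g_Y(y)$, where $g_Y$ is a positive $Y$-stable density. This $g$ is bounded and integrable, and it is HCM by Theorem \ref{th:bond}(a),(c). So Theorem \ref{th:HCM} applies. Together with Theorem \ref{th:one} this proves (ii). Part (iii) follows from Theorem \ref{th:small}.
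\end{proof}

\section{Discussion}

The numerical example of \cite{GM} falls under part (ii) of Theorem \ref{th:main}. For that noise the infimum of $s/w^2$ over diagonal matrices is exactly $1/I$.

The proof also identifies the limiting weights. If $\Pi$ is the measure in (\ref{eq:LK}), then
$$
\int_0^\infty\Big(|e^{iux}-\varphi(u)|^2-|1-\varphi(u)|^2\Big)\frac{\Pi(du)}{2\varphi(u)}=\log\frac{f(0)}{f(x)} .
$$
So in cases (ii) and (iii) the negative log-likelihood is itself a diagonally weighted ECF cost over a continuum of frequencies, once the value at $x=0$ is subtracted from both.

In the terminology of \cite{JKLS}, Theorems \ref{th:HCM}--\ref{th:one} provide members of the class $\mathsf N$. HCM densities are infinitely divisible \cite{B}, so Theorem \ref{th:HCM} places in this class the symmetrization of every square integrable HCM density, for example of the lognormal and inverse Gaussian densities.

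We have not decided the case $G=M$, $1/2<Y<1$, $hCM^Y>c_0(Y)$. The HCM argument is unavailable there by Theorem \ref{th:bond}(c). The zero count of Lemma \ref{lem:count} does not carry over either, because the argument of the corresponding integrand is unbounded. We conjecture that $\Eff=1$ in this case too. Part (i) is qualitative, and we have not computed the size of the loss.

\section{Appendix}

\begin{definition}
A function $g\ge0$ on $(0,\infty)$ is \emph{hyperbolically completely monotone} if for every $\xi>0$ the product $g(\xi v)g(\xi/v)$ is a completely monotone function of $v+1/v$.
\end{definition}

\begin{theorem}\label{th:bond}
\textup{(a)} \cite[Chapter 5]{B} The HCM functions are the pointwise limits of finite products of the form (\ref{eq:prod}). The class contains $e^{-y}$ and is closed under products and pointwise limits.

\textup{(b)} \cite[Theorem 6.1.1]{B} An HCM function with limit $1$ at $0$ is the Laplace transform of a generalized gamma convolution, and hence of an infinitely divisible law on $[0,\infty)$.

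\textup{(c)} \cite{BS} The positive stable density of index $Y\in(0,1)$ is HCM if and only if $Y\le1/2$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 6.2]{SSV}}]\label{th:pick}
Let $B$ be analytic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$, with $0\le B(0+)<\infty$. If $\Im B\ge0$ in the upper half-plane, then $B$ is a complete Bernstein function. In particular $e^{-\tau B}$ is completely monotone for every $\tau>0$.
\end{theorem}

\begin{theorem}[{Descartes' rule, \cite[Part V, Problem 80]{PS}}]\label{th:descartes}
Let $a$ be a continuous real function on $(0,\infty)$, not identically zero, with $n$ changes of sign. Then $\int_0^\infty e^{-ry}a(r)\,dr$ has at most $n$ zeros on its open half-line of convergence.
\end{theorem}

\begin{theorem}[{\cite[Theorem 26.1]{S}}]\label{th:tail}
If $U$ is infinitely divisible with a non-zero L\'evy measure, then $\E\exp(\alpha|U|\log|U|)=\infty$ for some $\alpha>0$.
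\end{theorem}

\end{document}
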